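# Exact Learning of Combined Equational Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

Equational specifications are usually assembled from parts, such as an arithmetic, some operations on data, and *free* function symbols, which occur only inside ground terms. Decision procedures for such parts can be combined. This paper determines when exact learning algorithms can be combined.

The learner asks ground membership and equivalence queries over a fixed signature that has a free constant and a free unary symbol. Its hypotheses are presentations over that signature, of size polynomial in the target and the positive counter-examples. Consider any family of presentations closed under adding ground equations and renaming its extra constants, or *parameters*. It is shown that the family is learnable in polynomial time together with free symbols if and only if it is learnable when some of its parameters are hidden. Any fixed number of such families over disjoint signatures can then be learned together, by an algorithm that solves no word problem.

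This gives a polynomial-time learner for theories that mix shallow equations, ground equations, and equations of unbounded variable depth over nilpotent groups and rings of fixed class. The condition also forces a polynomial form of uniform interpolation. This rules out ground equations modulo associativity, with or without commutativity and idempotence. Finally, suppose that NP ⊄ coNP/poly and that terms are stored with sharing. Take a finitely based variety of associative rings, of locally finite monoids or groups, or of solvable groups. Its extensions are learnable with free symbols exactly when it is a nilpotent variety of rings or groups.

## 1. Introduction

Much of automated reasoning rests on combination theorems. Decidability of the word problem is preserved by unions of theories over disjoint signatures (Pigozzi, 1974), and satisfiability procedures can be made to cooperate (Nelson and Oppen, 1979). For unification, Baader and Schulz (1996) found the exact requirement. Unification with free function symbols is equivalent to a restricted form of unification with constants, and decidability of this problem is preserved by disjoint unions.

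Exact learning identifies a concept from membership and equivalence queries (Angluin, 1987). Caulfield and Tiwari brought this model to equational theories, with ground equations as examples. They gave a polynomial-time algorithm for non-collapsing shallow theories, whose variables occur only at depth one. They also suggested, from the complexity of word problems, that efficient learning may not reach much further. Caulfield and Seshia (2019) studied modular learning of cross-products of concepts. In a combined equational theory the parts are not independent, since they share subterms and pass equalities to one another.

Our goal is to find out which theories can serve as parts of a learnable theory. The obstacle is a simple one. A target may contain a long ground term that the learner cannot guess and the oracle never shows. Such a term acts as a hidden constant. The oracle can keep returning consequences that were derived through this constant but do not mention it, and the learner must summarize these consequences without it.

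We prove that this is the only obstacle, for the families and polynomial learners defined in Section 2.

- A family is learnable with free symbols if and only if it is learnable with hidden parameters (Theorem 6).
- Families with this property over disjoint signatures can be learned in combination, given a free constant and a free unary symbol (Theorem 4). Examples are shallow equations, and arbitrary equations over nilpotent groups or rings of fixed class (Corollary 11).
- The property implies a polynomial bound on uniform interpolants (Corollary 8). The bound fails for ground equations over semilattices, although these are learnable without free symbols. So learnability alone is not modular.
- Unless NP ⊆ coNP/poly, nilpotence is the exact criterion for learning all extensions of a finitely based variety of associative rings, locally finite monoids or groups, or solvable groups (Theorem 15). Here terms are stored with sharing.

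The negative results concern learners that use the signature of the target and do not pad their hypotheses; see condition (P2) below.

Several ingredients come from earlier work. The model behind Section 3 is the fusion of free algebras (Baader and Tinelli, 2002). Hiding a long word in the target is a standard adversary argument (Angluin, 1988). The closest lower bound is that of Konev et al. (2018) for $\mathcal{EL}$ ontologies; here hiding is turned into a reduction that applies to every family. Uniform interpolation in varieties is studied, without size bounds, by Kowalski and Metcalfe (2019). Hidden variables also appear in the learning of quantified formulas over a finite structure (Idziak et al., 2010; Chen and Valeriote, 2019), where the examples are solutions rather than consequences.

## 2. Notation and Background

### Terms and Presentations

Our notation for terms is that of Baader and Nipkow (1999). A *presentation* is a finite set $E$ of equations. We write $s \approx_E t$ when $E \vdash s \approx t$, and then call $s$ and $t$ *equivalent*. The *free algebra* of $E$ on a set of variables, its *generators*, consists of the terms modulo $\approx_E$. An equation follows from $E$ exactly when it holds there at distinct generators.

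A presentation is *trivial* if it derives $x \approx y$. In a non-trivial presentation, no variable is equivalent to a term in which it does not occur.

Signatures are finite and fixed, and polynomials may depend on them. Terms are stored with shared subterms. The *size* $\|\cdot\|$ of a set of terms or equations is its number of distinct subterms plus its number of equations. Sharing matters only for Proposition 14 and Theorem 15. If symbols are counted instead, the other proofs go through with different polynomials.

### Families and Combinations

We fix an infinite supply of extra constants, called *parameters*. A *family* over a signature $\Omega$ is a set $\mathcal K$ of presentations over $\Omega$ and the parameters. It must be closed under adding ground equations and under renaming parameters, not necessarily injectively. For a presentation $V$ over $\Omega$, three examples are:

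- $\mathit{Gr}(V)$, the extensions of $V$ by ground equations;
- $\mathit{All}(V)$, the extensions of $V$ by arbitrary equations;
- $\mathit{Sh}(\Omega)$, the *shallow* presentations, whose variables occur at depth at most 1.

Let $\mathcal K_1,\dots,\mathcal K_r$ be families over disjoint signatures $\Omega_1,\dots,\Omega_r$. Let $\Gamma$ be a further disjoint signature of *free symbols*. We always assume that $\Gamma$ contains a constant and a unary symbol $h$. Let $\Sigma$ be the union of all these signatures.

The *combination* $\mathcal K_1\oplus\dots\oplus\mathcal K_r\oplus\Gamma$ consists of the presentations
$$E := E_1\pi\cup\dots\cup E_r\pi,$$
where $E_i\in\mathcal K_i$ and $\pi$ replaces parameters by arbitrary ground $\Sigma$-terms. In particular, $E$ may contain any ground $\Sigma$-equations. Its size $n$ is $\sum_i\|E_i\|$ plus the size of the set of substituted terms.

### Learning from Ground Queries

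We use the queries of Caulfield and Tiwari. A *membership query* asks whether a ground equation follows from the target $E$. An *equivalence query* poses a presentation $H$ over $\Sigma$. The oracle accepts if $H$ and $E$ derive the same ground equations. Otherwise it returns a ground counter-example, which is *positive* if it follows from $E$ and *negative* if it follows from $H$.

A learner is deterministic and must eventually pose an accepted hypothesis. At any moment, let $m$ be the size of the largest counter-example so far, and $m^+$ that of the largest positive one. The learner is *polynomial* if there is a polynomial $p$ such that, at every moment:

- **(P1)** the time used is at most $p(n+m)$;
- **(P2)** every hypothesis posed has size at most $p(n+m^+)$.

The first condition is the usual one. The second stops a learner from buying time by putting ever longer false equations into its hypotheses. It follows from the first if the learner only poses consequences of the target.

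A family $\mathcal K$ is *learnable with free symbols* if $\mathcal K\oplus\Gamma$ has a polynomial learner for every $\Gamma$.

### Learning with Hidden Parameters

The second learning problem involves only $\Omega$. Let $E\in\mathcal K$, and let $X$ be a finite non-empty set of *visible* parameters. Let $\mathit{Th}_X(E)$ be the set of consequences of $E$, with variables allowed, whose parameters lie in $X$.

The learner is given $X$ and may ask whether an equation is in $\mathit{Th}_X(E)$. It may also pose a finite $H\subseteq \mathit{Th}_X(E)$. The oracle accepts if $H$ derives all of $\mathit{Th}_X(E)$. Otherwise its counter-example is a finite *set* $B\subseteq \mathit{Th}_X(E)$ with $H\nvdash B$, meaning that at least one member of $B$ does not follow from $H$.

We say that $\mathcal K$ is *learnable with hidden parameters* if some learner stops only upon acceptance and, at every moment, has used time polynomial in $\|E\|+|X|+m$. Since $\mathit{Th}_X(E)$ need not have a finite presentation, runs may be infinite. The counter-examples in such a run must grow.

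## 3. Properties of Combined Theories

This section shows how a combined theory can be seen as several theories with hidden parameters. The proofs are in the appendix.

Fix a non-trivial $E=E_1\pi\cup\dots\cup E_r\pi$, and set $\Omega_0:=\Gamma$ and $E_0:=\emptyset$. Let $P$ be the set of subterms of the terms substituted by $\pi$, so $|P|\le n$. Let $S$ be a finite subterm-closed set of ground terms. The learner will know $S$ but not $P$.

### 3.1 The Component Theories

Give each ground term $w$ a parameter $c_w$, and let $e^*$ be the result of replacing each $c_w$ in $e$ by $w$. After renaming, we may assume that $E_i$ uses only parameters $c_w$ with $w\in P$, and that $E_i\pi=E_i^*$.

Put $W:=P\cup S$. Let $E_i^W$ consist of $E_i$ and the equations

- $f(c_{w_1},\dots,c_{w_k})\approx c_w$, for $w=f(w_1,\dots,w_k)\in W$ with $f\in\Omega_i$;
- $c_v\approx c_w$, for $v,w\in W$ with $v\approx_E w$.

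For $i\ge1$, this is a member of $\mathcal K_i$ of size $\|E_i\|+O(|W|^2)$. Its visible parameters will be $X_S:=\{c_s\mid s\in S\}$.

The *diagram* $D(S)$ is the set of all consequences of $E$ of the form $f(s_1,\dots,s_k)\approx s$, with $f\in\Sigma$ and $s_1,\dots,s_k,s\in S$. Polynomially many membership queries determine it.

### 3.2 Splitting a Ground Equation

Take a ground consequence of $E$. List the set $U$ of its subterms in order of increasing number of symbols.

Call $u\in U$ *named* if it is equivalent to a member of $S$, and let $s_u$ be the first such member in a fixed order. For unnamed $u$, let $\hat u$ be the first term in $U$ equivalent to $u$. For $0\le i\le r$ define
$$\alpha_i(u):=\begin{cases}c_{s_u}&\text{if $u$ is named,}\\ f(\alpha_i(v_1),\dots,\alpha_i(v_k))&\text{if $u$ is unnamed and $\hat u=f(v_1,\dots,v_k)$ with $f\in\Omega_i$,}\\ \text{a variable }x_{\hat u}&\text{otherwise.}\end{cases}$$
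The recursion is well-founded, and $\alpha_i(u)$ depends only on the class of $u$.

For each $u=f(v_1,\dots,v_k)\in U$ with $f\in\Omega_i$, let $e_u$ be the equation
$$f(\alpha_i(v_1),\dots,\alpha_i(v_k))\approx\alpha_i(u),$$
and put it in a set $B_i$. The sets $B_0,\dots,B_r$ form the *splitting* of the equation. Each has size at most $3|U|$, and they can be computed with membership queries.

The splitting is *clean* if $E_i^W\vdash B_i$ for all $i\ge 1$, and each $e\in B_0$ has identical sides or satisfies $e^*\in D(S)$.

**Lemma 1** *(a) The set $B_0^*\cup\dots\cup B_r^*$ derives the equation that was split. (b) If the splitting is not clean, then some unnamed $u\in U$ is equivalent to a member of $P$.*

**Example 1** *Let $E$ consist of the abelian group axioms and $h(b)+h(b)\approx a$, where $P=\{a,b,h(b)\}$. Split the equation $(h(b)+h(a))+h(b)\approx a+h(a)$. If $S=\{a,b\}$, then $B_1$ contains $(x+y)+x\approx c_a+y$. This is false, because the term $h(b)\in P$ was unnamed and became a variable. If $S$ also contains $h(b)$, we obtain the true equation $(c_{h(b)}+y)+c_{h(b)}\approx c_a+y$.*

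### 3.3 Testing Equations with Variables

The components ask about equations with variables, while the oracle answers only ground queries. The free symbol $h$ supplies ground terms that behave like variables.

**Lemma 2** *Suppose that some term in $S$ is equivalent to no member of $P$. Let $M\ge|W|$ and $i\geq 1$, and let $e$ be an equation over $\Omega_i$ and $X_S$ with variables $x_1,\dots,x_k$. Then $E_i^W\vdash e$ if and only if, for every $q\in S$, $E$ derives the instance of $e^*$ given by $x_j\mapsto h^{M+j}(q)$. In that case $E\vdash e^*$.*

## 4. Learning Combined Theories from Queries and Counter-Examples

This section gives the combination algorithm. Let $L_i$ learn $\mathcal K_i$ with hidden parameters, within a monotone polynomial time bound $p_i$.

The algorithm makes *attempts* with $N=1,2,4,\dots$, where $N$ is a guessed bound on $n$ and $m^+$. It stops whenever the oracle accepts. It abandons an attempt if a counter-example is negative or has size greater than $N$. An attempt proceeds as follows.

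1. Set $S:=\emptyset$. While $S$ meets at most $N$ equivalence classes, pose $D(S)$ and add the subterms of the counter-example to $S$.
2. Call the procedure $\mathit{Run}(r)$, described below.
3. If the call is interrupted by a splitting that is not clean, add the corresponding set $U$ to $S$ and go to step 2.
4. Abandon the attempt if the call returns, or at the $(N+1)$-st interruption.

The diagram $D(S)$ derives every true ground equation whose subterms are all named, since by induction it derives each $u\approx s_u$. So each counter-example in step 1 contributes a new class, and the loop runs at most $N+1$ times. Hence $|S|\le(2N+1)N$ throughout.

After step 1, the algorithm decides whether $E_i^W\vdash e$ by the test of Lemma 2, with $M:=N+|S|$. It uses the same test to decide whether a splitting is clean. If $N\ge n$, then $S$ meets more than $|P|$ classes and $E$ is non-trivial, so the test is correct.

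### 4.1 Sharing Counter-Examples among the Learners

A clean splitting contains a counter-example for at least one $L_i$. Finding out which one would mean solving word problems for the hypotheses. We avoid this by nesting the learners. Each waits for a complete run of the learners below it, and then receives everything collected during that run.

- $\mathit{Run}(0)$ is one *round*. Pose $D(S)\cup H_1^*\cup\dots\cup H_r^*$, where $H_i$ is the current hypothesis of $L_i$. Split the counter-example. If the splitting is clean, return. Otherwise interrupt all pending calls.
- $\mathit{Run}(i)$, for $i\ge1$, starts a fresh copy of $L_i$ on $X_S$ and answers its membership queries by the test. When $L_i$ poses $H_i$, test each of its equations and call $\mathit{Run}(i-1)$. Answer with the union of the sets $B_i$ from all rounds of that call. Return as soon as an equation of $H_i$ fails the test, or $L_i$ halts, asks an ill-formed query, or exceeds $k_i$ steps.

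To define the budgets, let $N'$ be a polynomial in $N$ that bounds every $\|E_i^W\|+|S|$ when $N\ge n$. Put
$$b_0:=3N,\qquad k_i:=p_i(N'+b_{i-1}),\qquad b_i:=k_ib_{i-1}.$$
By induction, for each $j$ the sets $B_j$ produced during a call of $\mathit{Run}(i)$ have total size at most $b_i$. As $r$ is fixed, all these numbers are polynomial in $N$.

**Lemma 3** *Suppose $N\ge n$. If a call of $\mathit{Run}(i)$ returns, then in one of its rounds $H_j\nvdash B_j$ for some $j>i$. In particular, $\mathit{Run}(r)$ never returns.*

**Proof** Let $i=0$. The hypothesis follows from $E$ by Lemma 2, so the counter-example is positive. Its splitting is clean. If $H_j\vdash B_j$ held for all $j\ge 1$, the hypothesis would derive the counter-example by Lemma 1(a), which is impossible.

Let $i\ge1$, and suppose that the call has no such round. By induction, each inner call of $\mathit{Run}(i-1)$ has a round with $H_i\nvdash B_i$. All splittings are clean. So every answer given to $L_i$ is legal for the target $(E_i^W,X_S)$, and its counter-examples have size at most $b_{i-1}$.

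In such a run, $L_i$ asks well-formed queries, poses only true equations, does not halt, and stays within $k_i$ steps. Thus the call cannot have returned. ■

### 4.2 The Combination Theorem

One small addition ensures termination against an oracle whose counter-examples grow forever. After the $j$-th attempt, the algorithm poses the presentation with binary code $j$, if there is one, and ignores any counter-example. Unless it stops earlier, it eventually poses the target.

**Theorem 4** *Let $\mathcal K_1,\dots,\mathcal K_r$ be families over disjoint signatures, each learnable with hidden parameters. For every $\Gamma$ with a constant and a unary symbol, $\mathcal K_1\oplus\dots\oplus\mathcal K_r\oplus\Gamma$ has a polynomial learner from ground queries.*

**Proof** Each attempt takes time polynomial in $N$, whether or not the guess is correct.

Suppose $N\ge n$. Then the attempt receives no negative counter-example, and $\mathit{Run}(r)$ does not return. By Lemma 1(b), each interruption puts into $S$ a class of $P$ that it did not meet before. So there are at most $|P|\le N$ interruptions. The attempt can therefore be abandoned only because of a positive counter-example larger than $N$.

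It follows that $N\le 2\max(1,n,m^+)$ at every moment. This gives (P1) and (P2). ■

## 5. Learning with Hidden Parameters Is Necessary

This section proves the converse. We turn a learner that uses ground queries and free symbols into one that handles hidden parameters.

### 5.1 Storing Parameters in Ground Terms

Let $\Gamma:=\{a:0,\ g_0:1,\ g_1:1,\ h:1,\ \langle\cdot,\cdot\rangle:2\}$. For a bit string $w$, put $t_w:=g_{w_1}(\cdots g_{w_l}(a)\cdots)$, and call $h(t_w)$ the *cell* of $w$.

Let $X=\{c_1,\dots,c_k\}$. The *address* of $c_j$ is the cell of $0^j$. We write $G^\circ$ for the result of replacing each $c_j$ in $G$ by its address.

For a non-trivial presentation $G$ over $\Omega$ and parameters, we define an algebra $A(G)$. Start with the free algebra of $G$, with $X$ among its constants, on the variables $x_1,x_2,\dots$ and $z_1,z_2,\dots$. This algebra is countable. Interpret $\Gamma$ by an injection from the pairs (symbol, argument tuple) into the $z$'s. Then make one change: for $1\le j\le k$, let $h$ send the value of $t_{0^j}$ to $c_j$.

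The algebra $A(G)$ satisfies $G^\circ$. The terms $t_w$ have distinct values, which do not depend on $h$. We evaluate terms with each $x_j$ denoting itself.

To *overwrite* the cell of $w$ is to redefine $h$ at the value of $t_w$. If no address is overwritten, $G^\circ$ still holds. A term keeps its value if none of its subterms has the value of $t_w$.

Fix a non-trivial $E\in\mathcal K$, and put $T:=\mathit{Th}_X(E)$. The next lemma is proved in the appendix.

**Lemma 5** *Let $s,t$ be terms over $\Omega\cup\Gamma$ and the variables $x_j$. In time polynomial in their size and $k$, using membership queries to $T$, one can decide whether they have the same value in $A(E)$. If they do, one can also find a finite $Q\subseteq T$ with $Q^\circ\vdash s\approx t$.*

### 5.2 Simulating the Oracle

**Theorem 6** *A family is learnable with free symbols, in the sense of (P1) and (P2), if and only if it is learnable with hidden parameters.*

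**Proof** One direction is Theorem 4 with $r=1$. For the other, let $L$ be a polynomial learner for $\mathcal K\oplus\Gamma$, with $\Gamma$ as above. First ask whether $x\approx y$ is in $T$, and pose it if so. Otherwise run $L$, answering its membership queries according to $A(E)$.

When $L$ poses $H$, apply Lemma 5 to each equation of $H$. There are two cases.

*Some equation of $H$ has sides with different values.* Let its variables be $x_1,\dots,x_l$. Choose $l$ words $w=0^j$, with $k<j\le k+2\|H\|$, such that no subterm of the equation has the value of $t_w$. Lemma 5 lets us find them. Substitute their cells for the variables, and return this ground instance as a negative counter-example. Its size is $O(k+\|H\|)$.

Overwriting these cells with $x_1,\dots,x_l$ gives a model of $T^\circ$ in which the instance is false. So it does not follow from $T^\circ$, and by Lemma 5 it is false in $A(E)$.

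*Every equation of $H$ has sides with equal values.* Lemma 5 gives a finite $H'\subseteq T$ with $H'^\circ\vdash H$. Pose $H'$, and stop if it is accepted. Otherwise we receive a set $B$, whose variables we rename to $x_1,x_2,\dots$. In $B^\circ$, replace each $x_j$ by the cell of $0^{k+j}$. This gives ground equations $u_1\approx v_1,\dots,u_l\approx v_l$. Return
$$\langle u_1,\langle u_2,\dots\langle u_l,a\rangle\dots\rangle\rangle\approx\langle v_1,\langle v_2,\dots\langle v_l,a\rangle\dots\rangle\rangle$$
as a positive counter-example. It follows from $T^\circ$ and has size $O(k+\|B\|)$.

To see that it does not follow from $H$, overwrite those cells in $A(H')$ with the $x_j$. The result satisfies $H'^\circ$, and hence $H$. Since $H'\nvdash B$, some $u_i$ and $v_i$ have different values in it. Pairing is injective, so the displayed equation fails.

*The answers fit a small target.* Suppose $L$ has made $t$ steps, and put $n_0:=\|E\|+k$. The ground equations declared false so far are false in $A(E)$, and they have $O(t(k+t))$ subterms in all. So there is an $\ell=O(\log(n_0+t))$ for which we can give each hidden parameter $y$ its own word $w_y\in1\{0,1\}^\ell$, such that none of these subterms has the value of $t_{w_y}$.

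Let $\pi$ send each $c_j$ to its address and each $y$ to the cell of $w_y$. Overwrite that cell with $y$, for every $y$. This turns $A(E)$ into a model of $E\pi$ in which every equation declared false is still false. Every equation declared true follows from $T^\circ$, and hence from $E\pi$. Thus the run so far is a legal run of $L$ on the target $E\pi$, which has size $O(n_0\ell)$.

*The time bound.* Let $m$ bound the sizes of the sets $B$ received. By (P2), the hypotheses of $L$ have size polynomial in $n_0\ell+m$, and so do the negative counter-examples. By (P1), $t$ is at most a polynomial in $n_0+m+\log t$. Hence $t$ is polynomial in $n_0+m$, and so is the cost of the simulation. ■

Together with Theorem 4, this shows that a family which can be combined with free symbols can be combined with any other such families.

**Corollary 7** *If families $\mathcal K_1,\dots,\mathcal K_r$ over disjoint signatures are each learnable with free symbols, then every combination $\mathcal K_1\oplus\dots\oplus\mathcal K_r\oplus\Gamma$ has a polynomial learner.*

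### 5.3 Uniform Interpolation

A presentation of $\mathit{Th}_X(E)$ over $X$ is a uniform interpolant of $E$. We need a bounded version. Say that $\mathcal K$ has *small interpolants* if there is a polynomial $p$ with the following property. For all $E\in\mathcal K$, $X$ and $m$, some $H\subseteq \mathit{Th}_X(E)$ of size at most $p(\|E\|+|X|+m)$ derives every equation in $\mathit{Th}_X(E)$ of size at most $m$.

**Corollary 8** *Every family that is learnable with free symbols has small interpolants.*

**Proof** Run the learner given by Theorem 6. Return a single missing equation of size at most $m$ for as long as one exists. The time bound forces a hypothesis of polynomial size that misses none. ■

These arguments apply equally when time is replaced by the total size of the queries. So the lower bounds below also hold for learners with unlimited computation.

## 6. Learning Shallow Theories, Groups, Monoids and Rings

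This section applies the characterization to particular families. The proofs are in the appendix.

Rings need not have a unit, and are associative only when this is stated. A ring has *class at most $c$* if all products of $c+1$ elements vanish. A variety of groups or rings is *nilpotent* if its members have bounded nilpotency class. Throughout, $V$ is a fixed finite set of identities.

### 6.1 Learnable Families

The first result uses the fact that shallow equalities are decided near the root (Comon et al., 1994).

**Proposition 9** *For every fixed $\Omega$, the family $\mathit{Sh}(\Omega)$ is learnable with hidden parameters.*

The next learner just accumulates counter-examples, like the closure algorithm for integer lattices (Helmbold et al., 1992).

**Proposition 10** *If $V$ defines a nilpotent variety of groups or rings, then $\mathit{All}(V)$ is learnable with hidden parameters.*

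Theorem 4 now gives the following.

**Corollary 11** *Fix finitely many families from Propositions 9 and 10, over disjoint signatures. Their combination with any $\Gamma$ that has a constant and a unary symbol is learnable in polynomial time from ground queries.*

**Example 2** *Let $+$ be an abelian group operation, let $\cdot$ be a group operation of class 2, and let $f,g$ belong to a shallow component. For any ground terms $s,t,u$ over all the symbols, the target may contain*
$$x+x+x+x\approx0,\qquad [s,x]^3\approx[t,x],\qquad f(x,u,y)\approx g(y,x),\qquad g(s+t,\ s\cdot t)\approx h(s)+u.$$
*The learner knows none of these equations in advance. In the group equations, variables may occur at any depth.*

### 6.2 Lower Bounds

By Corollary 8, a family without small interpolants is not learnable with free symbols. Our first example adapts the familiar growth of Horn formulas when variables are forgotten (see Liberatore, 2020).

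**Proposition 12** *Let $V$ define a variety of semigroups or monoids that contains the two-element semilattice. Then neither $\mathit{Gr}(V)$ nor $\mathit{All}(V)$ has small interpolants.*

This covers associativity, with or without commutativity, idempotence and a unit. Ground semilattice equations over constants are a notation for definite Horn theories, which are learnable in polynomial time (Frazier and Pitt, 1993). Adding free symbols thus destroys learnability.

**Proposition 13** *Let $V$ define a variety of groups or rings with nilpotent members of unbounded class. Then $\mathit{All}(V)$ does not have small interpolants.*

The last case uses a non-uniform complexity argument of the kind used by Selman and Kautz (1996).

**Proposition 14** *Let $V$ define a variety of rings containing a field $\mathbb F_p$, or a variety of groups containing a finite non-nilpotent group. If $\mathit{All}(V)$ has small interpolants, with terms stored with sharing, then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

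These results combine into a classification.

**Theorem 15** *Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and store terms with sharing. Let the finite set $V$ define a variety of associative rings, a locally finite variety of monoids or groups, or a solvable variety of groups. The following are equivalent:*

1. *$\mathit{All}(V)$ is learnable with free symbols;*
2. *$\mathit{All}(V)$ has small interpolants;*
3. *$V$ defines a nilpotent variety of rings or of groups.*

## 7. Conclusion & Future Work

We have shown that learning with free symbols is equivalent to learning with hidden parameters, and that families with this property can be learned in combination. The property requires small uniform interpolants. It holds for some families whose variables occur at unbounded depth, and it fails for some families as simple as ground semilattice equations.

Three questions are left open. Theorem 15 does not cover all varieties of groups. We do not know whether Theorem 4 holds with no free symbols at all. Finally, our proof of necessity uses (P2), and says nothing about learners that pad their hypotheses or introduce new symbols.

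## References

Dana Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.

Dana Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

Franz Baader and Tobias Nipkow. *Term Rewriting and All That*. Cambridge University Press, 1999.

Franz Baader and Klaus U. Schulz. Unification in the union of disjoint equational theories: combining decision procedures. *Journal of Symbolic Computation*, 21(2):211–243, 1996.

Franz Baader and Cesare Tinelli. Deciding the word problem in the union of equational theories. *Information and Computation*, 178(2):346–390, 2002.

László Babai and Endre Szemerédi. On the complexity of matrix group problems I. In *FOCS*, 1984.

Benjamin Caulfield and Sanjit A. Seshia. Modularity in query-based concept learning. arXiv:1911.02714, 2019.

Benjamin Caulfield and Ashish Tiwari. Exact learning of equational theories. Manuscript.

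Hubie Chen and Matthew Valeriote. Learnability of solutions to conjunctive queries. *Journal of Machine Learning Research*, 20, 2019.

Hubert Comon, Marianne Haberstrau, and Jean-Pierre Jouannaud. Syntacticness, cycle-syntacticness, and shallow theories. *Information and Computation*, 111(1):154–191, 1994.

Michael Frazier and Leonard Pitt. Learning from entailment: an application to propositional Horn sentences. In *ICML*, 1993.

David Helmbold, Robert Sloan, and Manfred K. Warmuth. Learning integer lattices. *SIAM Journal on Computing*, 21(2):240–266, 1992.

Paweł Idziak, Petar Marković, Ralph McKenzie, Matthew Valeriote, and Ross Willard. Tractability and learnability arising from algebras with few subpowers. *SIAM Journal on Computing*, 39(7):3023–3037, 2010.

Boris Konev, Carsten Lutz, Ana Ozaki, and Frank Wolter. Exact learning of lightweight description logic ontologies. *Journal of Machine Learning Research*, 18, 2018.

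Tomasz Kowalski and George Metcalfe. Uniform interpolation and coherence. *Annals of Pure and Applied Logic*, 170(7), 2019.

Jakob Levitzki. On a problem of A. Kurosch. *Bulletin of the AMS*, 52:1033–1035, 1946.

Paolo Liberatore. The ghosts of forgotten things: a study on size after forgetting. arXiv:2005.04123, 2020.

Wilhelm Magnus, Abraham Karrass, and Donald Solitar. *Combinatorial Group Theory*. Interscience, 1966.

Greg Nelson and Derek C. Oppen. Simplification by cooperating decision procedures. *ACM TOPLAS*, 1(2):245–257, 1979.

Hanna Neumann. *Varieties of Groups*. Springer, 1967.

Don Pigozzi. The join of equational theories. *Colloquium Mathematicum*, 30:15–25, 1974.

Derek J. S. Robinson. *A Course in the Theory of Groups*. Springer, second edition, 1996.

Bart Selman and Henry Kautz. Knowledge compilation and theory approximation. *Journal of the ACM*, 43(2):193–224, 1996.

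## Appendix

### The fusion algebra

We use the notation of Section 3. Each equation of $E_i^W$ becomes a consequence of $E$ under $*$, so $E_i^W\vdash e$ implies $E\vdash e^*$. Hence $E_i^W$ is non-trivial, and it derives $c_v\approx c_w$ exactly when $v\approx_E w$.

Let $C:=W/{\approx_E}$, and let $F_i$ be the free algebra of $E_i^W$ on a countably infinite set of variables. It is the disjoint union of $C$, its generators, and a countable remainder $R_i$. Take the $R_i$ to be disjoint, let $Z$ be a further countably infinite set, and put
$$A:=C\cup R_0\cup\dots\cup R_r\cup Z.$$
Identify the generators of $F_i$ with the countably infinite set $Z_i:=A\setminus(C\cup R_i)$. This makes $A$ a $\Sigma$-algebra whose $\Omega_i$-part is $F_i$. Note that $R_j\subseteq Z_i$ for $j\ne i$.

Write $[u]$ for the value of a ground term $u$ in $A$. By induction, $[w]$ is the class of $w$ for each $w\in W$. So $A$ satisfies $E$.

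The algebra $F_0$ is the free completion of the partial $\Gamma$-algebra that $W$ defines on $C$. Thus, for $f\in\Gamma$:

(†) Either $f(a_1,\dots,a_k)$ and all the $a_j$ lie in $C$, or $f(a_1,\dots,a_k)$ is a formal expression in $R_0$, which determines $f$ and the $a_j$.

**Proof of Lemma 1** The definition of the splitting makes sense for any equivalence relation on ground terms, and (a) holds in this generality.

Put $\beta(u):=s_u$ if $u$ is named, and $\beta(u):=f(\beta(v_1),\dots,\beta(v_k))$ if $u$ is unnamed and $\hat u=f(v_1,\dots,v_k)$. The substitution $x_{\hat u}\mapsto\beta(u)$ turns every $\alpha_i(u)^*$ into $\beta(u)$. For $u=f(v_1,\dots,v_k)$, it therefore turns $e_u^*$ into
$$f(\beta(v_1),\dots,\beta(v_k))\approx\beta(u).$$
By induction we derive $u\approx\beta(u)$ for all $u\in U$. Since $\beta(u)$ depends only on the class of $u$, this proves (a).

For (b), first form the splitting with equality in $A$ as the equivalence relation. Assume that every $u\in U$ with $[u]\in C$ is named. Under the injective assignment $x_{\hat u}\mapsto[u]$, each $\alpha_i(u)$ has value $[u]$.

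We claim that if $u$ is unnamed and $\hat u$ has its head in $\Omega_i$, then $[u]\in R_i$. Use induction along $U$. The variables of $\alpha_i(u)$ belong to terms before $\hat u$ with heads outside $\Omega_i$, so their values lie in $Z_i$. These values differ from $[u]$, because $\hat u$ is the first term with its value. A generator is not a term in other generators, so $[u]\notin Z_i$. Also $[u]\notin C$ by assumption, and the claim follows.

Thus each equation in $B_i$ holds in $F_i$ at distinct generators, and $E_i^W\vdash B_i$ for all $i\ge0$.

Now let $u=f(v_1,\dots,v_k)$ with $f\in\Gamma$. If $[u]\in C$, then by (†) both $u$ and the $v_j$ are named, so $e_u^*\in D(S)$. Otherwise $[u]\in R_0$. By the claim and (†), $\hat u$ has head $f$ and arguments with the values $[v_j]$. Then $e_u$ has identical sides. So the splitting is clean.

Replacing $S$ by $W$ leaves $A$ unchanged and makes our assumption automatic. By (a), ground terms with equal values in $A$ are then equivalent in $E$. So equality in $A$ coincides with $\approx_E$ on ground terms.

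Finally, return to the original $S$. The splitting just studied is the one defined in Section 3.2. The assumption says precisely that no unnamed $u\in U$ is equivalent to a member of $P$. This proves (b). ■

**Proof of Lemma 2** If $E_i^W\vdash e$, then $E$ derives $e^*$ and all its instances.

For the converse, take $q\in S$ equivalent to no member of $P$. In the fusion algebra built with $W=P$, the value of $q$ is outside $C$. By (†), the terms $h^j(q)$, $j\ge0$, have distinct values there, so they are pairwise inequivalent.

In the fusion algebra for $W=P\cup S$ they again have distinct values. One of them with $j\le|W|$ therefore lies outside $C$, and by (†) all later ones lie in $R_0\subseteq Z_i$. If $E$ derives the stated instance for this $q$, then $e$ holds in $F_i$ at distinct generators. Hence $E_i^W\vdash e$. ■

**Proof of Lemma 5** List the subterms of the $k$ addresses, and then the remaining subterms of $s$ and $t$, with each term after its arguments. Assign to each listed $u$ a term $u'$ over $\Omega$, $X$ and variables:

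- If $u$ is a variable, then $u':=u$. If $u$ is the address of $c_j$, then $u':=c_j$.
- If $u=f(v_1,\dots,v_l)$ with $f\in\Omega$, then $u':=f(v_1',\dots,v_l')$.
- Otherwise $u=f(v_1,\dots,v_l)$ with $f\in\Gamma$. If an earlier $w=f(w_1,\dots,w_l)$ has $v_j'\approx w_j'$ in $T$ for all $j$, then $u':=w'$. If not, $u'$ is a new variable.

By induction, $u'$ denotes the value of $u$ in $A(E)$, with the new variables standing for distinct $z$'s. So $u$ and $v$ have the same value exactly when $u'\approx v'$ is in $T$. Let $Q$ be the set of all these equations that are in $T$.

Let $\tau$ send each new variable to the term that introduced it. We show by induction that $Q^\circ\vdash u\approx u'^\circ\tau$. Only the case $u':=w'$ needs an argument. There we derive
$$v_j\approx v_j'^\circ\tau\approx w_j'^\circ\tau\approx w_j$$
for each $j$, and hence $u\approx w\approx w'^\circ\tau$. So if $s'\approx t'$ is in $Q$, then $Q^\circ\vdash s\approx t$. ■

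**Proof of Proposition 9** One query disposes of trivial targets. Introduce hidden parameters, with defining equations, for the ground subterms of $E$. This leaves $\mathit{Th}_X(E)$ unchanged. Each side of each equation is now a variable, a parameter, or one symbol applied to variables and parameters. Let $P$ be the set of parameters of this presentation, and let $d$ be the largest arity.

The learner keeps a set $S$ of ground terms, initially $X$. Call the members of $S$ and the variables $x_1,\dots,x_{2d+1}$ *atoms*. The hypothesis $H_S$ consists of all true equations whose sides are atoms or one symbol applied to atoms. Polynomially many queries determine it. Given a counter-example $B$, the learner replaces its variables by a member of $X$ and adds all resulting subterms to $S$.

It suffices to show that some subterm of $B$ is equivalent to a member of $P$ and to no member of $S$. Its ground instance is equivalent to the same member of $P$, so there can be at most $|P|$ counter-examples. Suppose that $B$ has no such subterm.

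Let $C$ contain one representative of each class that meets $P\cup S$, taken from $S$ when possible. Let $Z$ be a countably infinite set of variables containing those of $B$. Let $\iota$ map the classes of terms injectively to variables in $Z$ that do not occur in $B$.

We define an algebra on $C\cup Z$. Each parameter denotes its representative. The value of $f$ at $\bar a$ is the element of $C\cup Z$ equivalent to the term $f(\bar a)$, if there is one. It is unique by non-triviality. If there is none, the value is $\iota$ of the class of $f(\bar a)$. The two sides of any instance of an axiom over $C\cup Z$ are equivalent and of depth at most 1, so they get the same value. Thus the algebra satisfies $E$.

List the subterms of $B$, variables first and each term after its arguments. Let $[u]$ be the value of $u$, with variables denoting themselves. Put $\beta(u):=[u]$ if $[u]\in C$. Otherwise let $\beta(u)$ be the first subterm with value $[u]$. Let $\sigma$ substitute $\beta(u)$ for each variable $[u]$.

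We derive $u\approx\beta(u)$ by induction. For a variable there is nothing to do, and for a parameter this is a true equation between atoms. Let $u=f(v_1,\dots,v_k)$.

- If $f([v_1],\dots,[v_k])\approx_E[u]$, apply $\sigma$ to this equation and use the induction hypothesis.
- Otherwise $[u]$ is a value of $\iota$. Then $\beta(u)=g(w_1,\dots,w_l)$, where all $[w_j]\ne[u]$. By non-triviality, $g([w_1],\dots,[w_l])$ is not equivalent to the variable $[u]$, so its value also comes from $\iota$. Injectivity gives $f([v_1],\dots,[v_k])\approx_E g([w_1],\dots,[w_l])$. Apply $\sigma$ and use the induction hypothesis for the $v_j$ and $w_j$.

All equations used follow from $E$. So $u\approx_E[u]$ whenever $[u]\in C$, and our supposition gives $[u]\in S$. The equations used therefore lie in $H_S$, up to renaming variables. The two sides of each equation in $B$ have the same value, and hence the same $\beta$. Thus $H_S\vdash B$, a contradiction. ■

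### A lemma on groups and rings

In the next three proofs we write the group operation multiplicatively. For a ring it is addition, and $1$ stands for zero. Every equation can be written as $w\approx1$.

For a group $F$, let $F_{(j)}$ be the $j$-th term of its lower central series. For a ring, let it be the additive span of the products of at least $j$ factors. A *deletion* of a relatively free group or ring is an endomorphism that sends some generators to $1$ and fixes the rest.

We use Magnus's theorem (Magnus et al., 1966). Expand the elements of a free group as non-commutative integer power series by $x\mapsto1+x$. Then an element lies in $F_{(j)}$ exactly when all its non-constant monomials have degree at least $j$. The following consequence is classical (see Neumann, 1967).

**Lemma 16** *Let $F$ be a relatively free group or ring, and let $\rho_1,\dots,\rho_j$ delete pairwise disjoint sets of generators. If $\rho_i(w)=1$ for all $i$, then $w\in F_{(j)}$.*

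**Proof** Put $\delta_i(v):=v\,\rho_i(v)^{-1}$. Deletions are idempotent and commute, so every $\rho_i$ sends $\delta_1\cdots\delta_j(v)$ to $1$.

Lift $w$ to an element $v$ of the absolutely free group or ring. Then $\delta_1\cdots\delta_j(v)$ is also a lift of $w$. Each of its non-constant monomials contains a generator from each of the $j$ sets, and so has degree at least $j$. ■

**Proof of Proposition 10** The learner starts with $H:=V$ and adds each counter-example to $H$. We bound the number $L$ of counter-examples. Let $c$ bound the class.

Suppose $w$ has more than $c$ variables, and let $\rho_i$ delete the $i$-th one. By Lemma 16, $\delta_1\cdots\delta_{c+1}(w)$ is trivial modulo $V$. It is $w$ times a product of instances of $w$ with fewer variables and their inverses. By induction, $w\approx1$ follows from $V$ and its instances in which all but at most $c$ variables are replaced by $1$.

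So the $j$-th counter-example has such an instance $w_j\approx1$ that does not follow from the earlier ones and $V$. It has size $O(m)$. After renaming variables, $w_j$ lies in the free algebra of $V$ on the $\nu:=|X|+c$ generators $X\cup\{x_1,\dots,x_c\}$. It is outside the subgroup generated by $w_1,\dots,w_{j-1}$.

As in Babai and Szemerédi (1984), the $2^L$ products $w_1^{\epsilon_1}\cdots w_L^{\epsilon_L}$ with $\epsilon_j\in\{0,1\}$ are distinct. Indeed, if two were equal, the last index $j$ at which they differ would put $w_j$ in that subgroup.

Each product is determined by its $O(\nu^c)$ coefficients of degree at most $c$. For groups, the product is a word of length $\lambda\le L2^{O(m)}$, and these coefficients have absolute value at most $\lambda^c$. For rings, induction shows that the degree-$j$ coefficients of a term of depth $l$ have total absolute value at most $2^{jl}$. In both cases
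$$2^L\le(L2^m)^{O(\nu^c)}.$$
So $L$ is polynomial in $|X|+m$. ■

**Proof of Proposition 12** Let $E$ consist of $V$ and the ground equations
$$z_{j-1}\,a_{j,i}\approx b_{j,i}\,z_j\qquad(1\le j\le k,\ i\in\{0,1\}).$$
Here all letters are parameters, and only $z_1,\dots,z_{k-1}$ are hidden. For each $\iota\in\{0,1\}^k$, associativity gives the visible consequence
$$z_0\,a_{1,\iota_1}\cdots a_{k,\iota_k}\approx b_{1,\iota_1}\cdots b_{k,\iota_k}\,z_k.$$
Both $E$ and these consequences have size $O(k)$. Suppose $H\subseteq \mathit{Th}_X(E)$ derives them all.

In the semilattice $(\{0,1\},\wedge)$, let $\eta_\iota$ give the value 1 to $z_0$ and to all $a_{j,\iota_j}$ and $b_{j,\iota_j}$. Let it give 0 to the other visible parameters. It falsifies the consequence for $\iota$. So some equation of $H$, oriented as $s\approx t$, has $s=1$ and $t=0$ under $\eta_\iota$ and some assignment $\xi_\iota$ of the variables.

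Suppose that the same oriented equation serves $\iota\ne\kappa$. Under $\eta_\iota\wedge\eta_\kappa$ and $\xi_\iota$, we still have $s=1$, since $s$ is a conjunction. We also have $t=0$, by monotonicity. But $\eta_\iota\wedge\eta_\kappa$ extends to a model of $E$: set $z_j:=1$ exactly for the $j$ before the first index where $\iota$ and $\kappa$ differ. This contradicts $E\vdash H$. Hence $|H|\ge2^{k-1}$. ■

**Proof of Proposition 13** For arbitrarily large $k$, the variety has a member of class exactly $k+1$. Let $\mu(x_0,\dots,x_k)$ be an iterated commutator, or a ring product, of $k+1$ distinct variables that does not vanish identically on this member. It is trivial whenever one argument is.

Take parameters $z_0,\dots,z_k$ and $a_{j,i}$, for $1\le j\le k$ and $1\le i\le n$. Let $E$ consist of $V$, the equation $z_k\approx1$, and all the equations
$$\mu(z_{j-1},x_1,\dots,a_{j,i},\dots,x_k)\approx\mu(z_j,x_1,\dots,a_{j,i},\dots,x_k),$$
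where $a_{j,i}$ replaces $x_j$. Let $X$ consist of $z_0$ and the $a_{j,i}$. For fixed $k$, the size of $E$ is $O(n)$. It has the $n^k$ visible consequences of constant size
$$\mu_\iota:=\mu(z_0,a_{1,\iota_1},\dots,a_{k,\iota_k})\approx1.$$
Suppose $H\subseteq \mathit{Th}_X(E)$ derives them all. It suffices to show that $|H|\ge n^k$.

Let $F$ be free on $X$ and the variables, among the members of the variety of class at most $k+1$. Let $\rho_0$ delete $z_0$, and let $\rho_j$ delete $a_{j,1},\dots,a_{j,n}$. Interpreting $X$ by $\rho_j$ extends to a model of $E$ on $F$: send $z_l$ to $z_0$ for $l<j$, and to $1$ for $l\ge j$.

So every $w\approx1$ in $H$ satisfies $\rho_j(w)=1$ for $j=0,\dots,k$. By Lemma 16, $w\in F_{(k+1)}$. Let $\rho$ delete all the variables. Then $w\,\rho(w)^{-1}$ is sent to $1$ by $k+2$ disjoint deletions, so it is trivial. Thus $w=\rho(w)$ does not depend on its variables.

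Let $R$ be the subgroup generated by these at most $|H|$ elements $w$. It is central, or annihilates the ring, so we can form $F/R$. This quotient satisfies $H$, and hence every $\mu_\iota$ lies in $R$.

Deleting all $a_{j,i}$ with $i\ne\iota_j$ fixes $\mu_\iota$ and sends the other $\mu_\kappa$ to $1$. So these elements generate a direct sum of $n^k$ cyclic groups, which are non-trivial and, by symmetry, isomorphic. This sum needs $n^k$ generators. A subgroup of an abelian group with $|H|$ generators needs at most $|H|$, so $|H|\ge n^k$. ■

**Proof of Proposition 14** Let $\Lambda\in\mathrm{NP}$. For each input length there is a polynomial-size CNF $\varphi(X',Y)$, without tautological clauses, such that $a\in\Lambda$ exactly when $\varphi(a,b)$ holds for some $b$. Treat the Boolean variables $v\in X'\cup Y$ as parameters, and add one more parameter $z$.

We choose equations $E'$, terms $\epsilon_v(t)$, and a fixed finite algebra $A$ in the variety, with two properties:

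1. In every model of $V\cup E'$, the $\epsilon_v$ are commuting idempotent endomorphisms of an abelian group containing $z$.
2. Every truth assignment gives an interpretation in $A$ that satisfies $E'$, with a fixed non-neutral value of $z$. In it, $\epsilon_v$ is the identity if $v$ is true and zero if $v$ is false.

For rings, let $E'$ consist of associativity, commutativity and the equations $vv\approx v$. Put $\epsilon_v(t):=tv$. Take $A:=\mathbb F_p$, interpret $z$ and true as 1, and interpret false as 0.

For groups, Schmidt's theorem on minimal non-nilpotent groups has the following standard consequence (see Robinson, 1996). Every finite non-nilpotent group has a section $A=K\rtimes\langle g\rangle$, where $K\ne1$ is an elementary abelian $p$-group, and $g$ has prime order $q\ne p$ and fixes only the identity of $K$. Let $E'$ consist of
$$z^p\approx1,\qquad[z,z^x]\approx1,\qquad z^{xyy'}\approx z^{xy'y},\qquad z^{xy^q}\approx z^x.$$
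The normal closure of $z$ is then abelian of exponent dividing $p$. Conjugations act on it as commuting maps of order dividing $q$. Put
$$\epsilon_v(t):=(t\,t^v\cdots t^{v^{q-1}})^{q'},\qquad\text{where }qq'\equiv1\pmod p.$$
Interpret $z$ in $K\setminus\{1\}$, true as $1$, and false as $g$. Both properties hold.

Now use additive notation. For a partial assignment $\gamma$, let $\epsilon_\gamma$ be the composition of $\epsilon_v$ for its true variables and $1-\epsilon_v$ for its false ones. With sharing, $\epsilon_\gamma(z)$ has size linear in the number of assigned variables.

Let $E$ consist of $V$, $E'$, and one equation $\epsilon_\gamma(z)\approx0$ for each clause, where $\gamma$ is the assignment to its variables that falsifies it. Put $X:=X'\cup\{z\}$. If $a\notin\Lambda$, every total assignment $(a,b)$ falsifies a clause. So $E$ derives
$$\epsilon_a(z)\approx\sum_b\epsilon_{(a,b)}(z)\approx0.$$
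Small interpolants give a polynomial-size $H\subseteq \mathit{Th}_X(E)$ that derives $\epsilon_a(z)\approx0$ for all such $a$.

Interpret $X$ in $A$ according to an input $a$. If $a\in\Lambda$, this extends to a model of $E$, so $H$ holds. If $a\notin\Lambda$, then $\epsilon_a(z)=z\ne0$, so $H$ fails. Whether $H$ holds in the fixed finite algebra $A$ is a coNP question. With $H$ as advice, $\Lambda\in\mathrm{coNP/poly}$. ■

**Proof of Theorem 15** Corollary 8 shows that (1) implies (2).

If a variety of monoids contains the two-element semilattice, then (3) fails, and so do (2) and (1) by Proposition 12. Otherwise some identity of $V$ has a variable $x$ on one side only. Setting the other variables to 1 gives $x^l\approx1$ for some $l\ge1$. The variety then consists of groups, with inverse $x^{l-1}$, and the results on groups apply to it. So it remains to treat groups and associative rings.

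Proposition 10 and Theorem 6 show that (3) implies (1).

Assume (2). By Proposition 13, the nilpotent members of the variety have class at most some $c$. By Proposition 14, the variety contains no field $\mathbb F_p$ and no finite non-nilpotent group. Let $F$ be its free algebra on $c+1$ generators. It suffices to show that $F$ is nilpotent. Then $F$ has class at most $c$, and so does every member of the variety.

For groups, every finite quotient of $F$ is nilpotent. In the locally finite case, $F$ is itself finite. In the solvable case, we use Robinson's theorem that a finitely generated solvable group whose finite quotients are all nilpotent is nilpotent (Robinson, 1996).

For rings, $F/F_{(c+2)}$ is nilpotent, so the product of the $c+1$ generators lies in $F_{(c+2)}$. Identifying the generators gives an identity $x^{c+1}\approx x^{c+1}y$, where $y$ is an integer polynomial in $x$ without constant term. Put $u:=y^{c+1}$. It is a multiple of $x^{c+1}$, so $uy=u$ and $u^2=u$. Also $x^{c+1}u=x^{c+1}$.

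A non-zero idempotent generates a ring with a quotient $\mathbb F_p$. Hence $u$ vanishes identically, and so does $x^{c+1}$. A finitely generated associative ring satisfying such an identity is nilpotent (Levitzki, 1946). So $F$ is nilpotent. ■
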